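# Deep greedy training: If a contractive greedy network exists, it can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolled sparse recovery algorithms outperform their classical counterparts after training. Theory shows that good parameters exist, but for general matrices it does not show that training finds them. We prove global, polynomial-time training guarantees for networks based on Iterative Hard Thresholding (IHT) and Orthogonal Matching Pursuit (OMP). For an arbitrary measurement matrix, suppose that some choice of back-projection matrix and weights makes the layers of IHT-Net contract by a factor $\rho<1/(1+\sqrt5)$. We show that an explicit first-order rule, started from plain IHT, attains any rate above $(1+\sqrt5)\rho$ on all but polynomially many examples. The examples may be adversarial, and the number of exceptions does not depend on the depth or the target accuracy. The same rule trains LISTA. Related rules learn latent support structure. With Gaussian measurements, the trained networks need a number of measurements proportional to the entropy of the support, which is optimal for independent coordinates. No relaxation of argsort is used.

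## 1. Introduction

Algorithm unrolling turns the iterations of a solver into the layers of a neural network and fits some of its parameters to data [13]. The hope is to combine the guarantees of the solver with the gains of learning. For this, it is not enough that good parameters exist. Colbrook, Antun and Hansen [9] exhibited inverse problems with stable and accurate networks that no algorithm can compute.

Greedy algorithms look particularly hard to train, because every layer contains a discontinuous selection. Mohammad-Taheri, Colbrook and Brugiapaglia [20] replaced this selection by softsort and proved that the relaxed algorithms approximate OMP and IHT at low temperature. In their experiments, the trained networks, *OMP-Net* and *IHT-Net*, recover structured signals from so few measurements that OMP and IHT fail. Their theorems do not address whether training succeeds.

The same question is left open by Xin et al. [29]. They showed that a learned IHT can replace the restricted isometry constant of $A$ by that of $RAD$, for the best matrix $R$ and diagonal matrix $D$. They relied on training to find these parameters. Even evaluating the constant for a given pair $(R,D)$ is NP-hard [26].

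We prove that these gains can be obtained efficiently. The main observation is that, in suitable coordinates, a layer that fails to make progress produces a hyperplane separating the current parameters from all good ones.

### 1.1. Main contributions

1. We give a first-order rule that trains the matrix and the weights of IHT-Net jointly. It competes with the best contractive network, for every measurement matrix and every sequence of sparse signals (Theorem 3.1 and Corollary 3.2). In particular, it succeeds whenever $\delta_{3s}(RAD)<(\sqrt5-1)/2$ for some unknown $R$ and $D$. The result covers noise and extends to LISTA.
2. We train the weights of OMP-Net under the assumption that $A$ has a weighted restricted isometry property for some unknown weights suited to the data (Theorem 3.5).
3. We learn a matrix together with a general cost on supports, which may describe correlations such as clustering (Theorem 3.7).
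4. We deduce measurement bounds of the order of the support entropy, and a matching lower bound for independent coordinates (Theorems 4.1 and 4.2).

Our rules use the true signal at every layer and do not propagate derivatives through earlier layers. We make no claim about backpropagation through softsort.

### 1.2. A look at the literature

The existence of linearly convergent unrolled networks was established in [7, 29]. ALISTA [19] computes its matrix efficiently by minimizing a coherence. Its guarantee is therefore limited to sparsity $s=O(\sqrt m)$ for $m\times N$ matrices with $N\ge2m$. Generalization bounds [4], surveyed in [6], compare training and test errors but do not make the training error small.

Two works analyze the optimization itself. Shah et al. [24] drive the training loss to zero for overparameterized, smoothed networks. Karan et al. [15] show that layerwise training learns Bayesian message passing for Gaussian matrices and product priors. We know of no earlier polynomial-time training guarantee that gives recovery for general matrices beyond the coherence regime. Outside unrolling, hidden row weights and hidden column scalings are treated separately in [16] and [17].

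Several of our tools are borrowed.

- The counting argument is that of the perceptron [21], and updating at the first bad step comes from Collins and Roark [8].
- Training on the states visited by the learner is the principle of DAgger [23].
- Multiplying a gain by a Lyapunov matrix to obtain convexity is standard in control [5].
- Preconditioners for smooth convex problems are learned from one-step progress in [12, 18].
- The thresholding estimate is known [25, 28], and our OMP lemma is a weighted version of Zhang's theorem [30].
- Weighted and coding-based sparsity models, with the model given in advance, come from [2, 3, 14, 22].

### 1.3. Notation

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(a^*b)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For positive weights $w$, we write $W=\operatorname{diag}(w)$ and $\|z\|_w=\|Wz\|$. The vector $z_\Omega$ agrees with $z$ on $\Omega\subseteq[N]$ and vanishes elsewhere. We set $v(\Omega)=\sum_{j\in\Omega}v_j$. The restricted isometry constant of order $s$ is $\delta_s(\cdot)$. Finally,
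$$\mu(t)=\tfrac12\big(t+\sqrt{4+t^2}\big),\qquad \varphi=\mu(1)=\tfrac12(1+\sqrt5).$$

### 1.4. Outline of the paper

Section 2 introduces the networks and the benchmark. Section 3 presents the training rules and their guarantees. Section 4 counts measurements, and Section 5 lists open problems. Complete proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1. Sparse recovery from examples

Fix $A\in\mathbb F^{m\times N}$. An *example* is a pair $(x,y)$. We write $S=\operatorname{supp}(x)$ and $e=y-Ax$. The error $e$ is arbitrary, so compressible signals are covered by taking $x$ to be a sparse approximant.

Our rules process one example at a time. They either *accept* it, in which case the current network satisfies an error bound on it, or they *update* the parameters. We bound the number of updates along every sequence of examples.

This gives a statistical guarantee by a standard argument. Suppose that the number of updates is at most $B+\sum_t\xi(x_t)$, and that $N_{\rm tr}$ examples are drawn independently from one distribution. Return the parameters held just before a uniformly chosen example. These are independent of that example, so
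$$\mathbb P(\text{the returned network does not accept a fresh example})\le \frac{B}{N_{\rm tr}}+\mathbb E\,\xi(x).\tag{2.1}$$
The probability is over both training and testing.

### 2.2. Greedy networks

Fix $1\le s\le k$ with $s+k\le N$. IHT-Net has parameters $M\in\mathbb F^{N\times m}$ and $w>0$, shared across $L$ layers. Starting from $x^{(0)}=0$, it computes
$$u^{(n+1)}=x^{(n)}+M(y-Ax^{(n)}),\qquad x^{(n+1)}=H_{w,k}(u^{(n+1)}).\tag{2.2}$$
Here $H_{w,k}$ keeps the $k$ entries with largest $w_j|u_j|$, with ties broken arbitrarily. For $M=\eta A^*$ this is the network of [20] at zero temperature. Learning the full matrix is proposed there as future work. LISTA replaces $H_{w,k}$ by soft thresholding of the $j$th entry at level $\lambda_n/w_j$.

OMP-Net starts from the empty support. Each layer adds an index maximizing $w_j|(A^*(y-Ax^{(n)}))_j|$ and solves least squares on the selected indices.

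### 2.3. The benchmark

For $k=s$, call $(M,w)$ *$\rho$-contractive* if
$$\|H_{w,s}(z+MA(x-z))-x\|_w\le\rho\|z-x\|_w\quad\text{for all $s$-sparse }x,z.$$
Scaling $w$ changes nothing, so we normalize $\min_jw_j=1$. The next notion also accounts for noise.

**Definition 2.1.** A pair $(M,w)$ with $w\ge1$ is *$(\delta,\beta)$-admissible* if
$$\big\|(f+M(e-Af))_{S\cup\Omega}\big\|_w^2\le\delta^2\big(\|f\|_w^2+\beta^2\|e\|^2\big)\tag{2.3}$$
whenever $|S|\le s$, $|\Omega|\le k$, $|\operatorname{supp}(f)\setminus S|\le k$ and $e\in\mathbb F^m$.

**Proposition 2.2 (Good networks are admissible).** *Assume one of the following.*

*(a) $k=s$ and $(M,w)$ is $\rho$-contractive. Set $\delta_0=2\rho$.*

*(b) $\delta_0=\delta_{s+2k}(RAD)$, where $D$ is positive diagonal with largest entry $1$. Set $W=D^{-1}$ and $M=D^2A^*R^*R$.*

*If $\delta_0<\delta<1$, then $(M,w)$ is $(\delta,\beta)$-admissible for all $\beta\ge b/\sqrt{\delta^2-\delta_0^2}$, with $b=\|WM\|$. In case (b) one may take $b=2\|R\|$. If $A$ has orthonormal rows, one may take $b=2\sqrt N\max_jw_j$ in either case.*

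## 3. Training greedy networks

### 3.1. IHT-Net

The output of (2.2) is piecewise constant in $w$ and discontinuous in $M$. Condition (2.3), however, is convex in the variables
$$d_j=w_j^2,\qquad U=\operatorname{diag}(d)M.$$
Indeed, with $r=e-Af$, its left side equals $\sum_{j\in S\cup\Omega}|d_jf_j+(Ur)_j|^2/d_j$, and its right side is affine. There are exponentially many such constraints. We enforce only those that the network meets while it runs.

> **Algorithm 1: Training IHT-Net.**
> **Input:** $0<\gamma<\delta<1$ and $\beta\ge1$. Initialize $d=\mathbf 1$ and $U=A^*$.
>
> For each example, run the network with $w=\sqrt d$ and $M=\operatorname{diag}(d)^{-1}U$. At layer $n$, let $\Omega$ index the $k$ largest values of $w_j|u^{(n+1)}_j|$ outside $S$, and set
> $$f=x^{(n)}-x,\quad r=y-Ax^{(n)},\quad g=(u^{(n+1)}-x)_{S\cup\Omega},\quad E^2=\|f\|_w^2+\beta^2\|e\|^2.$$
> Accept if $\|g\|_w\le\delta E$ at every layer. Otherwise, at the first layer where this fails, set
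> $$h=Eg/\|g\|_w,\qquad Z=\|h\|^2+\|f\|^2+\beta^2\|e\|^2,$$
> and update
> $$U\leftarrow U-\frac{\gamma}{3Z}hr^*,\qquad d_j\leftarrow\max\Big\{1,\ d_j-\frac{\gamma}{6Z}\big(2\operatorname{Re}(\bar h_jf_j)-\delta|h_j|^2-\delta|f_j|^2\big)\Big\}.$$

An example costs $O(LN(m+\log N))$ operations, the same order as a forward pass.

**Theorem 3.1 (IHT-Net and LISTA are trainable).** *Scale $A$ so that $\|A\|\le1$. Suppose that a $(\delta-\gamma,\beta)$-admissible pair $(M_\star,w_\star)$ exists. Put $\Lambda=\max_jw_{\star,j}$ and $B_0=N\Lambda^2(\Lambda^2+4\beta^2)$. The following hold for every depth $L$ and every sequence of examples with $s$-sparse signals.*

*(i) Algorithm 1 makes at most $6B_0/\gamma^2$ updates.*

*(ii) If $\rho=\mu(\sqrt{s/k})\,\delta<1$, every accepted example satisfies*
$$\|x^{(L)}-x\|^2\le2\sqrt{B_0}\,\rho^{2L}\|x\|^2+\frac{\rho^2\beta^2}{1-\rho^2}\|e\|^2.\tag{3.1}$$

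*(iii) Let $k=s$ and $\delta<1/2$, and suppose that all examples satisfy $\|x\|\le X$ and $\|e\|\le\sigma$. Run Algorithm 1 with LISTA layers, using*
$$b_0=X\max_jw_j,\qquad\lambda_n=\delta\sqrt{(b_n^2+\beta^2\sigma^2)/s},\qquad b_{n+1}=2\sqrt s\,\lambda_n.$$
*Then (i) holds, and accepted examples satisfy (3.1) with $\rho=2\delta$ and with $X,\sigma$ in place of $\|x\|,\|e\|$.*

*Proof (sketch).* A failed layer defines an affine function of $(d,U)$. It is positive at the current parameters and negative, with a margin, at $(M_\star,w_\star)$. The update is a projected gradient step on this function, and it reduces the squared distance to the good parameters by $\gamma^2/6$. See Appendix A. ∎

The following consequence involves no conditioning assumption on $A$.

**Corollary 3.2 (Existence implies trainability).** *Let $A$ be any matrix and $k=s$. Assume (a) or (b) of Proposition 2.2, with weights bounded by $\Lambda$ and with $\delta_0<1/\varphi$. Choose $\gamma>0$ such that $\rho'=\varphi(\delta_0+2\gamma)<1$. Orthonormalize the rows of $A$, transform $y$ accordingly, and run Algorithm 1 with $\delta=\delta_0+2\gamma$ on noiseless $s$-sparse examples. Then*
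$$\|x^{(L)}-x\|\le3\Lambda\sqrt{N/\gamma}\;(\rho')^L\|x\|$$
*for all but at most $102N^2\Lambda^4/\gamma^4$ examples.*

Thus training loses only a factor $1+\sqrt5$ against any contractive network. In case (b), the condition $\delta_{3s}(RAD)<(\sqrt5-1)/2$ is the golden-ratio condition for IHT with $R$ and $D$ known (cf. [28]). Logarithmically many layers reach any relative accuracy. By (2.1), $O(N^2\Lambda^4/(\gamma^4\alpha))$ examples give failure probability $\alpha$, for every signal distribution and every depth.

**Example 3.3.** Let $G$ be a normalized Gaussian matrix with $Cs\log(eN/s)$ rows. Rescale its columns, append arbitrary rows, and multiply on the left by an arbitrary invertible matrix. With high probability over $G$, every matrix $A$ obtained this way satisfies (b) with $\delta_0\le1/2$ [11, Ch. 9]. Its columns may be almost parallel. Corollary 3.2 applies without knowledge of any of these operations.

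**Remark 3.4.** The examples may be chosen by an adversary who sees the parameters. Adversarial training therefore ends after at most $6B_0/\gamma^2$ successful attacks. If the gradient step is replaced by an ellipsoid step, the bound becomes $O(N^2m^2\log(N\Lambda\beta/\gamma))$, which is logarithmic in the range of the weights (see Appendix A).

### 3.2. OMP-Net

We now train only the weights, as in [20], and let the benchmark depend on the data. We parametrize the weights by costs $v_j\ge1$. Given $\kappa\ge1$, put
$$J=\lceil\log_2(10\sqrt\kappa)\rceil,\qquad\Gamma=17\kappa J.$$
Given a budget $K>0$, set $w_j=v_j^{-1/2}$ if $v_j\le K$, and $w_j=0$ otherwise. The network stops when the selected set $\Omega$ has $v(\Omega)>\Gamma K$, or when all weighted correlations vanish. It has at most $\Gamma K+1$ layers. We denote its output by $\hat x$.

> **Algorithm 2: Training OMP-Net.**
> **Input:** $K,\kappa$ and $a>0$. Initialize $v=\mathbf 1$.
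>
> For each example:
> - If $v(S)>K$, set $v_j\leftarrow\max\{1,v_j-1\}$ for $j\in S$.
> - Otherwise run the network, and accept if $\|\hat x-x\|\le5\|e\|/\sqrt a$. If this fails, set $v_j\leftarrow v_j+1$ for $j\in S\cup\Omega$.

Accepted noiseless examples are recovered exactly.

**Theorem 3.5 (OMP-Net is trainable).** *Suppose that there is $v_\star\ge1$ such that*
$$a\|z\|^2\le\|Az\|^2\le\kappa a\|z\|^2\quad\text{whenever }v_\star(\operatorname{supp}z)\le2(\Gamma+2)K.\tag{3.2}$$
*On every sequence of examples, with supports $S_t$, the number of updates of Algorithm 2 is at most*
$$\frac{2\|v_\star-\mathbf 1\|^2}{K}+6\sum_t\Big(\frac{v_\star(S_t)}K-\frac12\Big)_+.$$

*Proof (sketch).* A failed run exhibits a set that is cheap for $v$ and on which $A$ is ill conditioned. By (3.2), this set is expensive for $v_\star$. Raising its costs therefore moves $v$ toward $v_\star$. See Appendix B. ∎

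**Remark 3.6.** Condition (3.2) is the weighted restricted isometry property [22], with unknown weights and any finite condition number. In Experiment II of [20], all supports have size $s$ and lie in a hidden set $T$. Take $K=2s$, and let $v_\star$ equal $1$ on $T$ and $2(\Gamma+2)K+1$ elsewhere. Then (3.2) concerns only the columns in $T$, and there are $O(\Gamma^2Ns)$ updates. Nothing is required of the other columns.

### 3.3. IHT-Net with a learned support model

Weights treat coordinates separately. To describe correlations, fix features $\psi(\Omega)\in[0,1]^p$ and define
$$c_v(\Omega)=|\Omega|+\langle v,\psi(\Omega)\rangle,\qquad v\ge0.$$
A *selector* maps $u$ to a set $\Omega$ such that $c_v(\Omega)\le2K$ and $\|u_\Omega\|\ge\|u_S\|$ for every $S$ with $c_v(S)\le K$. If no such $S$ exists, it may return anything. The *budgeted IHT-Net* is (2.2) with $x^{(n+1)}=u^{(n+1)}_{\Omega^{(n+1)}}$, where $\Omega^{(n+1)}$ is the selected set.

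Two cases have efficient selectors.

- **Additive costs.** Let $\psi(\Omega)$ be the indicator of $\Omega$. Discard indices of cost above $K$, sort the rest by $|u_j|/\sqrt{1+v_j}$, and take them in order until the cost reaches $K$ or none remain. This is the greedy rule for the fractional knapsack problem.
- **Chain costs.** Let $\psi$ record, for each $j$, which of the four patterns $\Omega$ takes on $\{j-1,j\}$. Round each of the $N$ local costs down to a multiple of $K/N$. Dynamic programming maximizes $\|u_\Omega\|$ subject to rounded cost at most $K$. The true cost is then at most $2K$.

> **Algorithm 3: Training the budgeted IHT-Net.**
> **Input:** $K$ and $\beta\ge1$. Initialize $M=A^*$ and $v=0$.
>
> For each example, if $c_v(S)>K$, set $v\leftarrow(v-\frac K{8p}\psi(S))_+$.
>
> Otherwise run the network, with the convention $\Omega^{(0)}=S$. At layer $n$, take $f,r$ as in Algorithm 1 and set
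> $$g=(u^{(n+1)}-x)_{S\cup\Omega^{(n+1)}},\qquad Z=\|f\|+\beta\|e\|.$$
> Accept if $\|g\|\le Z/2$ at every layer. At the first layer where this fails, update
> $$M\leftarrow M-\frac{gr^*}{8Z\|g\|},\qquad v\leftarrow v+\frac K{192p}\big(\psi(S)+\psi(\Omega^{(n)})+\psi(\Omega^{(n+1)})\big).$$

**Theorem 3.7 (The matrix and the support model can be learned together).** *Let $\|A\|\le1$. Suppose that there are $M_\star$ and $v_\star\ge0$, with $c_\star=c_{v_\star}$, such that*
$$\|(f+M_\star(e-Af))_{S\cup\Omega}\|\le\frac1{24}\Big(1+\frac{c_\star(S)+c_\star(\Omega)+c_\star(\Omega')}K\Big)\big(\|f\|+\beta\|e\|\big)\tag{3.3}$$
*for all sets $S,\Omega,\Omega'$, all $f$ supported on $S\cup\Omega'$ and all $e$. Then, for every depth and every sequence of examples, Algorithm 3 makes at most*
$$32\Big(\|M_\star-A^*\|_F^2+\frac{p\|v_\star\|^2}{K^2}\Big)+8\sum_t\Big(\frac{c_\star(S_t)}K-\frac12\Big)_+$$
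*updates. Every accepted example satisfies $\|x^{(L)}-x\|\le0.81^L\|x\|+5\beta\|e\|$.*

*Proof (sketch).* Condition (3.3) is jointly convex in the matrix and the costs, so a failed layer again gives a separating hyperplane. See Appendix C. ∎

## 4. Measurements needed by trained networks

In this section $\mathbb F=\mathbb R$ and the examples are independent and identically distributed. The law of the support $S$ is fixed in advance. The amplitudes and the noise are arbitrary.

**Theorem 4.1 (Recovery at the description length).** *Suppose that $v_\star\ge0$ and $K>0$ satisfy*
$$\sum_{\Omega\subseteq[N]}e^{-\langle v_\star,\psi(\Omega)\rangle}\le e^K,\qquad K\ge4\,\mathbb E\,c_\star(S).$$
*Let $G$ have $m_0\ge C(K+\log(2/\eta))$ rows and independent $\mathcal N(0,1/m_0)$ entries, where $C$ is an absolute constant. With probability at least $1-\eta$, the following hold.*

*(i) Whenever $\|A\|\le1$ and $RA=G$ for some $R$, condition (3.3) holds with $M_\star=G^\top R$ and $\beta=\max\{1,48\|R\|\}$.*

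*(ii) For additive costs, (3.2) holds for $A=G$, with $a=9/16$, $\kappa=3$ and the costs $1+v_{\star,j}$.*

*In either case the trained network fails to accept with probability at most*
$$B/N_{\rm tr}+8\operatorname{Var}(c_\star(S))/K^2,$$
*where $B$ is the first term of the corresponding update bound.*

For any support law, put $p_j=\mathbb P(j\in S)$ and $H=\sum_jp_j\log(e/p_j)$. The additive costs $v_{\star,j}=\log(1/\max\{p_j,1/N\})$ satisfy the hypotheses with $K=4H+1$. So $m=O(H+\log(2/\eta))$ measurements suffice.

For independent coordinates, the variance term is at most $2\log(eN)/K$. For a uniform $s$-subset of a hidden set $T$, it vanishes, and $H=s\log(e|T|/s)$ does not depend on $N$.

If the support indicator is a Markov chain with positive transition probabilities, use chain costs equal to their negative logarithms. Then $\mathbb E\,c_\star(S)$ is $\mathbb E|S|$ plus the joint entropy of $S$. For clustered supports this can be much smaller than $H$.

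**Theorem 4.2 (The entropy is necessary).** *Let the events $\{j\in S\}$ be independent, with probabilities $p_j\in(0,1/2]$. Suppose that $H_0=\sum_jp_j\log(1/p_j)\ge32\max_j\log(1/p_j)$. For each $\beta>0$, there are laws for the amplitudes and the noise with the following property. If $A$ has columns of norm at most $1$, and some decoder achieves $\|\hat x-x\|\le\beta\|e\|$ with probability at least $1/2$, then*
$$m\ge\frac{H_0/28-\log4}{\log(1+256\beta^2)}.$$

Here $H\le2.5H_0$. Hence trained greedy networks use the optimal number of measurements up to a constant factor, even compared with decoders that know the distribution and have unlimited computing time. Both theorems are proved in Appendix D.

## 5. Conclusions and future research

For greedy networks, the inequalities that prove recovery also give a training method. Each failed run exposes a violated inequality, and only polynomially many corrections can occur. The inequalities never have to be verified globally.

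Several questions remain. First, our benchmarks are networks that contract at each layer or satisfy a restricted isometry condition. We do not know whether one can compete with networks that are merely accurate at their last layer. Second, Theorem 3.1 learns column scalings and Theorem 3.7 learns support costs, but our convexity argument does not handle both at once. Third, the rules need ground-truth signals, and versions using measurements alone would be valuable. Finally, we have not compared the rules numerically with softsort training.

## Appendix A. Proofs for IHT-Net

All three update bounds use one inequality. Let $\Pi$ be the projection onto a closed convex set containing $\theta_\star$, let $\ell$ be affine, and let $\theta^+=\Pi(\theta-\eta\nabla\ell)$. Since $\Pi$ is nonexpansive,
$$\|\theta^+-\theta_\star\|^2\le\|\theta-\theta_\star\|^2-2\eta\big(\ell(\theta)-\ell(\theta_\star)\big)+\eta^2\|\nabla\ell\|^2.\tag{A.1}$$
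Matrix components of $\theta$ carry the Frobenius norm.

**Lemma A.1.** *Let $x$ be supported on $S$, and suppose that $\|u_{S\setminus\hat S}\|\le t\|u_{\hat S\setminus S}\|$. Then*
$$\|u_{\hat S}-x\|\le\mu(t)\,\|(u-x)_{S\cup\hat S}\|.$$
*If $|S|\le s\le k$ and $\hat S$ indexes $k$ largest entries of $|u|$, the hypothesis holds with $t=\sqrt{s/k}$.*

*Proof.* Let $a,b,c$ be the norms of $u-x$ on $S\setminus\hat S$, $\hat S\setminus S$ and $S\cap\hat S$. Then $\|x_{S\setminus\hat S}\|\le a+tb$, so
$$\|u_{\hat S}-x\|^2\le(a+tb)^2+b^2+c^2.$$
The map $(a,b)\mapsto(a+tb,b)$ has norm $\mu(t)\ge1$, which proves the first claim.

For the second, every entry of $|u|$ on $S\setminus\hat S$ is at most every entry on $\hat S\setminus S$. Moreover, $|S\setminus\hat S|\le(s/k)|\hat S\setminus S|$. ∎

**Proof of Proposition 2.2.** Let $F=W(I-MA)W^{-1}$. We claim that its submatrix with rows $S\cup\Omega$ and columns $S\cup\Omega'$ has norm at most $\delta_0$ whenever $|S|\le s$ and $|\Omega|,|\Omega'|\le k$.

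In case (a), take $x=0$ in the definition of contractivity. This shows that every $s\times s$ submatrix of $F$ has norm at most $\rho$. A $2\times2$ array of such blocks has norm at most $2\rho$. In case (b), $F=I-(RAD)^*(RAD)$, and the three sets contain at most $s+2k$ indices.

Suppose that $b$ bounds the norm of $WM$ restricted to any such set of rows. The norm on the left of (2.3) is then at most
$$\delta_0\|f\|_w+b\|e\|\le\big(\delta_0^2+b^2/\beta^2\big)^{1/2}\big(\|f\|_w^2+\beta^2\|e\|^2\big)^{1/2}.$$
This proves admissibility.

In case (b), $WM=(RAD)^*R$, so $b=2\|R\|$ works. If $AA^*=I$, then $WM=(I-F)WA^*$. On the rows in question, each column of $F$ has norm at most $1$. Hence $b=2\sqrt N\max_jw_j$ works. ∎

**Proof of Theorem 3.1.**

*(i)* Write $\theta=(d,U)$, and let $\theta_\star$ correspond to $(M_\star,w_\star)$. Consider a layer that triggers an update. We have $r=e-Af$ and $u^{(n+1)}-x=f+Mr$. Also $E>0$, since $E=0$ would force $g=0$.

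Keeping $f,r,h$ fixed, define the affine function
$$\ell(d',U')=\frac1Z\Big[2\langle h,\operatorname{diag}(d')f+U'r\rangle-\delta\sum_jd'_j\big(|h_j|^2+|f_j|^2\big)-\delta\beta^2\|e\|^2\Big].$$
The update is $\theta^+=\Pi(\theta-\frac\gamma6\nabla\ell)$, where $\Pi$ projects onto $\{d\ge1\}$. We need three estimates.

*Value at $\theta$.* The vector $h$ is supported on $S\cup\Omega$, is parallel to $g$, and has $\|h\|_w=E$. Therefore
$$Z\ell(\theta)=2E\|g\|_w-2\delta E^2>0.$$

*Value at $\theta_\star$.* Let $E_\star^2=\|f\|_{w_\star}^2+\beta^2\|e\|^2$. The vector $f$ has at most $k$ nonzero entries outside $S$, so admissibility gives
$$2\langle h,W_\star^2(f+M_\star r)\rangle\le2(\delta-\gamma)\|h\|_{w_\star}E_\star\le(\delta-\gamma)\big(\|h\|_{w_\star}^2+E_\star^2\big).$$
Hence $Z\ell(\theta_\star)\le-\gamma(\|h\|_{w_\star}^2+E_\star^2)\le-\gamma Z$, because $w_\star\ge1$.

*Gradient.* The $d$-component has $\ell^1$-norm at most $(1+\delta)(\|h\|^2+\|f\|^2)/Z\le2$. The $U$-component is $2hr^*/Z$. Since $\|A\|\le1\le\beta$, we have $\|r\|^2\le2(Z-\|h\|^2)$, so this component has norm at most $\sqrt2$. Thus $\|\nabla\ell\|^2\le6$.

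By (A.1), each update lowers $\|\theta-\theta_\star\|^2$ by at least $\gamma^2/3-\gamma^2/6=\gamma^2/6$.

It remains to bound the initial distance. Taking $f=0$ and $\Omega=\{j\}$ in (2.3) shows that each row of $W_\star M_\star$ has norm at most $\beta$. Each row of $U_\star-A^*$ therefore has norm at most $\Lambda\beta+1\le2\Lambda\beta$. Also $\|d_\star-\mathbf 1\|^2\le N\Lambda^4$. The initial squared distance is at most $B_0$, which proves (i).

The distance never increases, so throughout training
$$1\le d_j\le\Lambda^2+\sqrt{B_0}\le2\sqrt{B_0}.\tag{A.2}$$

*(ii)* Apply Lemma A.1 to $Wu^{(n+1)}$ and $Wx$. Outside $S$, the set $\Omega$ carries at least as much weighted energy as the selected set. On an accepted example it follows that
$$\|x^{(n+1)}-x\|_w^2\le\mu(\sqrt{s/k})^2\|g\|_w^2\le\rho^2\big(\|x^{(n)}-x\|_w^2+\beta^2\|e\|^2\big).$$
Iterating and using (A.2) gives (3.1).

*(iii)* We claim that, up to and including the first failed layer, $\|x^{(n)}-x\|_w\le b_n$ and $x^{(n)}$ has at most $s$ nonzero entries outside $S$. This is clear for $n=0$.

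Suppose that it holds at a layer that passes the test. Then $\|g\|_w\le\sqrt s\,\lambda_n$. Hence fewer than $s$ indices outside $S$ satisfy $w_j|u^{(n+1)}_j|>\lambda_n$, and all of them lie in $\Omega$. So $x^{(n+1)}$ is supported on $S\cup\Omega$. Its weighted error is at most $w_j|g_j|+\lambda_n$ for $j\in S$, and at most $w_j|g_j|$ for $j\in\Omega$. Thus
$$\|x^{(n+1)}-x\|_w\le\|g\|_w+\sqrt s\,\lambda_n\le b_{n+1},$$
which proves the claim.

The proof of (i) used the activation only through the sparsity of $f$, so it applies unchanged. The error bound follows from $b_{n+1}^2=4\delta^2(b_n^2+\beta^2\sigma^2)$ and (A.2). ∎

**Proof of Corollary 3.2.** Hypotheses (a) and (b) depend only on the row space of $A$, so they survive orthonormalization. Proposition 2.2 gives a $(\delta_0+\gamma,\beta)$-admissible pair with $\beta=2\Lambda\sqrt N/\gamma$. For noiseless data, $\beta$ does not enter the algorithm. Now $B_0\le17N^2\Lambda^4/\gamma^2$, and Theorem 3.1 gives both claims. ∎

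**The ellipsoid variant in Remark 3.4.** Every function $\ell$ above is negative within distance $\gamma/3$ of $\theta_\star$. The part of this neighborhood with $d\ge1$ contains a ball of radius $\gamma/(6\sqrt N)$.

Start the ellipsoid method from the ball of radius $\sqrt{B_0}+1$ about the initial parameters. Cut by $\ell\le0$ at a failed layer. Also cut whenever the center leaves the initial ball or the set $\{d\ge1\}$. The small ball is never removed, and the dimension is $N(m+1)$. The usual volume estimate gives the stated bound.

## Appendix B. Proof of Theorem 3.5

By rescaling, assume $a=1$.

**Lemma B.1.** *Suppose that $v(S)\le K$, and let $\Omega$ be the set selected by OMP-Net. If $\|z\|^2\le\|Az\|^2\le\kappa\|z\|^2$ for all $z$ supported on $S\cup\Omega$, then $\|\hat x-x\|\le5\|e\|$.*

*Proof.* Let $r^{(n)}=y-Ax^{(n)}$ and $r_n=\|r^{(n)}\|$. The lower bound on $A$ gives
$$\|x^{(n)}-x\|\le r_n+\|e\|.$$
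It suffices to show that the final residual norm is at most $4\|e\|$. Suppose not. Then $r_n>4\|e\|$ for every $n$.

If all weighted correlations vanished, then $A^*r^{(n)}$ would vanish on $S$. This would give $r_n^2=\langle r^{(n)},y\rangle=\langle r^{(n)},e\rangle$, which is impossible. So the network stops with $v(\Omega)>\Gamma K$. We contradict this inequality.

Let $I_n\subseteq S$ consist of the indices not selected in the first $n$ layers. Then
$$\|x_{I_n}\|\le\tfrac54r_n.\tag{B.1}$$

Divide the run into consecutive epochs. An epoch ends as soon as the residual norm has fallen to half its value at the start of the epoch, or when the run ends. Let $n_l$ be the start of epoch $l$. Put $F_l=I_{n_{l+J}}$ if epoch $l+J$ exists, and $F_l=\emptyset$ otherwise. Let $V_l=v(I_{n_l}\setminus F_l)$.

Consider a step $n\to n+1$ in epoch $l$. By (B.1) and the choice of $J$,
$$\|Ax_{F_l}\|\le\tfrac54\sqrt\kappa\,2^{-J}r_{n_l}\le r_{n_l}/8\le r_n/4.$$
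Let $q_n=\max_jw_j|(A^*r^{(n)})_j|$. The residual is orthogonal to the selected columns, so
$$r_n^2=\langle r^{(n)},Ax_{I_n\setminus F_l}+Ax_{F_l}+e\rangle\le q_n\sqrt{V_l}\,\|x_{I_n}\|+r_n^2/2.$$
With (B.1), this gives $V_l>0$ and $q_n^2\ge r_n^2/(7V_l)$.

The selected index $j$ has squared correlation $v_jq_n^2$, and its column has squared norm at most $\kappa$. Therefore
$$0\le r_{n+1}^2\le r_n^2\Big(1-\frac{v_j}{7\kappa V_l}\Big).$$
In particular, the last step of the epoch costs at most $7\kappa V_l$. The earlier steps do not halve the residual norm, so together they cost at most $7\kappa V_l\log4$. The epoch thus costs at most $17\kappa V_l$.

An index of $S$ contributes to $V_l$ only for the last $J$ epochs at whose start it is unselected. Hence $\sum_lV_l\le Jv(S)$, and $v(\Omega)\le17\kappa JK=\Gamma K$. This is the desired contradiction. ∎

**Proof of Theorem 3.5.** We track $\Phi=\|v-v_\star\|^2$ using (A.1).

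If $v(S)>K$, the update changes $\Phi$ by at most
$$-2\big(v(S)-v_\star(S)\big)+|S|\le-2K+3v_\star(S)=-\frac K2+3K\Big(\frac{v_\star(S)}K-\frac12\Big).$$

For an update of the second kind, put $Q=S\cup\Omega$. Every selected index costs at most $K$, so
$$|Q|\le v(Q)\le(\Gamma+2)K.$$
By Lemma B.1, the inequalities in (3.2) fail for some vector supported on $Q$. Hence $v_\star(Q)>2(\Gamma+2)K$. The update changes $\Phi$ by
$$2\big(v(Q)-v_\star(Q)\big)+|Q|\le-(\Gamma+2)K\le-K/2.$$

Summing over the updates and using $\Phi\ge0$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3.7

Use the coordinates $\theta=(M,\sqrt p\,v/K)$. Each update is a step of size $1/8$ on an affine function $\ell$, followed by projection onto $\{v\ge0\}$.

If $c_v(S)>K$, the function is $\ell(M',v')=c_{v'}(S)/K-1/2$. Its current value exceeds $1/2$, its gradient has norm at most $1$, and $\ell(\theta_\star)=c_\star(S)/K-1/2$.

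At a failed layer we have $Z>0$. With $h=g/\|g\|$, the function is
$$\ell(M',v')=\frac{\langle h,f+M'r\rangle}{Z}-\frac1{24}\Big(1+\frac{c_{v'}(S)+c_{v'}(\Omega^{(n)})+c_{v'}(\Omega^{(n+1)})}K\Big).$$
The three current costs sum to at most $5K$, so $\ell(\theta)>1/2-1/4=1/4$. Condition (3.3) gives $\ell(\theta_\star)\le0$. Since $\|r\|\le Z$, we have $\|\nabla\ell\|^2\le1+1/64$.

In both cases $\ell(\theta)>1/4$ and $\|\nabla\ell\|^2\le2$. By (A.1), the squared distance to $\theta_\star$ changes by at most
$$-\frac1{32}+\frac14\Big(\frac{c_\star(S)}K-\frac12\Big)_+.$$
Summing gives the update bound.

On an accepted example, $c_v(S)\le K$. The selector then guarantees the hypothesis of Lemma A.1 with $t=1$, so
$$\|x^{(n+1)}-x\|\le\frac\varphi2\big(\|x^{(n)}-x\|+\beta\|e\|\big).$$
Since $\varphi/2<0.81$, iteration gives the error bound. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** We use the following bound [10, Theorem II.13]. For a fixed set $Q$ of columns, put $\nu=(\sqrt{|Q|}+t)/\sqrt{m_0}$. With probability at least $1-2e^{-t^2/2}$,
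$$(1-\nu)\|z\|\le\|G_Qz\|\le(1+\nu)\|z\|\quad\text{for all }z.$$

For each triple $(S,\Omega,\Omega')$, apply this to its union $Q$, with
$$t^2/2=\langle v_\star,\psi(S)+\psi(\Omega)+\psi(\Omega')\rangle+3K+\log(2/\eta).$$
By the hypothesis on $v_\star$, the failure probabilities sum to at most $\eta$.

Let $c=c_\star(S)+c_\star(\Omega)+c_\star(\Omega')$. Then
$$\nu^2\le\frac{3(|Q|+t^2/2)}{m_0}\le\frac9C\Big(1+\frac cK\Big).$$
For large $C$, it follows that
$$\|G_Q^\top G_Q-I\|\le2\nu+\nu^2\le\frac1{48}+49\nu^2\le\frac1{24}\Big(1+\frac cK\Big),\qquad\|G_Q\|\le2\Big(1+\frac cK\Big).$$
Since $f+M_\star(e-Af)=(I-G^\top G)f+G^\top Re$, this proves (i).

For (ii), use the triples $(Q,\emptyset,\emptyset)$ with $c_\star(Q)\le2(\Gamma+2)K$. For $\kappa=3$, $\Gamma$ is an absolute constant, so $\nu\le1/4$ when $C$ is large. The squared singular values then lie in $[9/16,25/16]$.

Finally, let $Y=(c_\star(S)-\mathbb E\,c_\star(S))/K$. Then
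$$(c_\star(S)/K-1/2)_+\le(Y-1/4)_+\le Y^2.$$
The probability bound follows from (2.1). ∎

**Proof of Theorem 4.2.** We follow the channel capacity method used, for example, in [1, 27]. Put $v_j=\log(1/p_j)$. On $S$, let $x_j=\pm\sqrt{v_j}$ with independent uniform signs. Let $e$ be independent, isotropic Gaussian noise with $\mathbb E\|e\|^2=H_0/(256\beta^2)$.

Since $\mathbb E\|Ax\|^2\le H_0$, the capacity bound for the Gaussian channel gives
$$I(x;\hat x)\le\frac m2\log(1+256\beta^2).$$

Let $\mathcal E$ be the event that $v(S)\ge H_0/2$ and $\|\hat x-x\|^2\le H_0/32$. The variable $v(S)$ has mean $H_0$ and variance at most $H_0\max_jv_j$. Chebyshev's inequality gives $\mathbb P(v(S)<H_0/2)\le1/8$. Markov's inequality gives $\mathbb P(\beta^2\|e\|^2>H_0/32)\le1/8$. Hence $\mathbb P(\mathcal E)\ge1/4$.

Next we bound the probability of $\mathcal E$ when $\hat x$ is replaced by a fixed vector. If some signal $x'$, with support $S'$, satisfies both conditions, then every signal $x$ that satisfies them has
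$$v(S'\setminus S)\le\|x-x'\|^2\le H_0/8\le v(S')/4.$$
For $p\le1/2$ we have $2-p\le p^{-3/5}$. The exponential Markov inequality therefore yields
$$\mathbb P\big(v(S\cap S')\ge\tfrac34v(S')\big)\le e^{-3v(S')/4}\prod_{j\in S'}(2-p_j)\le e^{-3v(S')/20}\le e^{-H_0/14}.$$

Thus $\mathcal E$ has probability at most $e^{-H_0/14}$ under the product of the laws of $x$ and $\hat x$. Applying the data processing inequality to its indicator gives
$$I(x;\hat x)\ge\mathbb P(\mathcal E)\frac{H_0}{14}-\log2\ge\frac{H_0}{56}-\log2.$$
Comparing the two bounds proves the theorem. ∎

## References

1. S. Aeron, V. Saligrama and M. Zhao, Information theoretic bounds for compressed sensing, *IEEE Trans. Inf. Theory*, 2010.
2. B. Bah and R. Ward, The sample complexity of weighted sparse approximation, *IEEE Trans. Signal Process.*, 2016.
3. R. Baraniuk, V. Cevher, M. Duarte and C. Hegde, Model-based compressive sensing, *IEEE Trans. Inf. Theory*, 2010.
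4. A. Behboodi, H. Rauhut and E. Schnoor, Compressive sensing and neural networks from a statistical learning perspective, in *Compressed Sensing in Information Processing*, 2022.
5. S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.
6. H.-H. Chou, J. Maly and H. Rauhut, Compressive sensing: Introduction and relations to deep learning, arXiv:2608.24211, 2026.
7. X. Chen, J. Liu, Z. Wang and W. Yin, Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds, *NeurIPS*, 2018.
8. M. Collins and B. Roark, Incremental parsing with the perceptron algorithm, *ACL*, 2004.
9. M. J. Colbrook, V. Antun and A. C. Hansen, The difficulty of computing stable and accurate neural networks, *PNAS*, 2022.
10. K. Davidson and S. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I*, 2001.
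11. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
12. W. Gao, Y.-C. Chu, Y. Ye and M. Udell, Gradient methods with online scaling, preprint, 2024.
13. K. Gregor and Y. LeCun, Learning fast approximations of sparse coding, *ICML*, 2010.
14. J. Huang, T. Zhang and D. Metaxas, Learning with structured sparsity, *JMLR*, 2011.
15. A. Karan, K. Shah, S. Chen and Y. C. Eldar, Unrolled denoising networks provably learn optimal Bayesian inference, *NeurIPS*, 2024.
16. J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, Semi-random sparse recovery in nearly-linear time, *COLT*, 2023.
17. J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents, *COLT*, 2024.
18. F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, *NeurIPS*, 2023.
19. J. Liu, X. Chen, Z. Wang and W. Yin, ALISTA: Analytic weights are as good as learned weights in LISTA, *ICLR*, 2019.
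20. S. Mohammad-Taheri, M. J. Colbrook and S. Brugiapaglia, Deep greedy unfolding: Sorting out argsorting in greedy sparse recovery algorithms, arXiv:2505.15661, 2025.
21. A. Novikoff, On convergence proofs on perceptrons, *Symposium on the Mathematical Theory of Automata*, 1962.
22. H. Rauhut and R. Ward, Interpolation via weighted $\ell_1$ minimization, *Appl. Comput. Harmon. Anal.*, 2016.
23. S. Ross, G. Gordon and J. A. Bagnell, A reduction of imitation learning and structured prediction to no-regret online learning, *AISTATS*, 2011.
24. S. B. Shah et al., Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding, *IEEE Trans. Signal Process.*, 2024.
25. J. Shen and P. Li, A tight bound of hard thresholding, *JMLR*, 2018.
26. A. Tillmann and M. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, *IEEE Trans. Inf. Theory*, 2014.
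27. E. Price and D. Woodruff, $(1+\epsilon)$-approximate sparse recovery, *FOCS*, 2011.
28. Y. Wang, J. Zeng, Z. Peng, X. Chang and Z. Xu, Linear convergence of adaptively iterative thresholding algorithms for compressed sensing, arXiv:1408.6890, 2014.
29. B. Xin, Y. Wang, W. Gao, D. Wipf and B. Wang, Maximal sparsity with deep networks?, *NeurIPS*, 2016.
30. T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inf. Theory*, 2011.
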